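# How Far Do State Abstractions Extrapolate in Hidden-Parameter Block MDPs?

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction learned on several tasks merges states that behave alike in each of them, and is then reused in tasks it has never seen. We ask how different such states can be in a new task. For hidden-parameter MDPs whose dynamics are polynomial in the parameter, we determine the answer up to constant factors, uniformly in the number of states. States that are exactly bisimilar on a grid of $N$ tasks have worst-case bisimulation distance of order $\min\{\delta,\gamma^{\log^*N}\}$ in a task at distance $\delta$ from the grid. Here $\gamma$ is the discount factor and $\log^*$ is the iterated logarithm. Bisimilarity therefore does extrapolate, but it takes a tower of exponentials of training tasks, even with one action and affine dynamics. Optimal values extrapolate from polynomially many tasks, which gives a guarantee for reusing an abstraction that does not depend on $\delta$. Finally, states can be arbitrarily close in every task of a family although no accurate shared encoder merges them.

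## 1 Introduction

One reason to train an agent on many tasks is to obtain a representation that outlasts them. Bisimulation offers a criterion for what the representation may discard: two observations can be merged when they lead to the same rewards and equivalent futures. This criterion depends on the dynamics, and the dynamics change from task to task.

Zhang et al. (2021) introduced the *hidden-parameter block MDP* (HiP-BMDP) to study this situation. Tasks share an observation space and a reward, and a hidden parameter $\theta$ selects the dynamics. Their experiments vary one physical quantity and test on values between and beyond those used in training. Their transfer bound grows linearly with the distance to a training task. A bound of this form improves as training tasks surround the test task, but it predicts no gain in extrapolation from adding tasks within the training range.

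In this work, we ask whether there is such a gain. *If two states are nearly bisimilar in every training task, how far apart can they be in a test task?* We study families whose transition probabilities are polynomials in $\theta\in[0,1]^k$. The affine case looks easy, since $k+1$ tasks determine the whole family. However, the bisimulation metric compares next-state distributions in a geometry that itself moves with $\theta$, and this leaves room to hide a difference from very many tasks at once.

**Key contributions** are matching upper and lower bounds for the transfer of the bisimulation metric (Theorem 1), polynomial upper and lower bounds for the transfer of optimal values (Theorem 2), and a separation between task-by-task bisimilarity and shared encoders (Theorem 3). The table gives the consequences for affine families. The last row is elementary and is included for contrast.

| Known in each training task | Wanted in a test task, to accuracy $\eta$ | Number of training tasks |
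|---|---|---|
| $x,y$ bisimilar | bisimilarity, interpolation | $\Theta(\eta^{-k})$ |
| $x,y$ bisimilar | bisimilarity, extrapolation | tower of height $\log_{1/\gamma}(1/\eta)\pm O(1)$ |
| $x,y$ bisimilar | equal $Q^*$, extrapolation | $\eta^{-\Theta(1)}$ |
| one encoder is a bisimulation | the same encoder is a bisimulation | $k+1$ suffice |

## 2 Background

A **HiP-BMDP** (Zhang et al., 2021) combines the task parameter of a hidden-parameter MDP (Doshi-Velez & Konidaris, 2016) with the emission model of a block MDP (Du et al., 2019). Observations determine latent states, so each task is an MDP on the observation space, and we call observations states. We write it as $\langle\mathcal X,\mathcal A,T_\theta,R,\gamma\rangle$, with $\mathcal X$ finite, $|\mathcal A|=A$, rewards in $[0,1]$, $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. Conversely, any such family is a HiP-BMDP with the identity as emission map.

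**Bisimulation metrics** (Ferns et al., 2004; 2011) quantify how differently two states behave. Let $W_d$ be the Wasserstein-1 distance with ground cost $d$.

**Definition 1.** The bisimulation metric $d_\theta$ of task $\theta$ is the unique fixed point of
$$F_\theta(d)(x,y)=\max_a\Big(|R(x,a)-R(y,a)|+\gamma W_d\big(T_\theta(x,a),T_\theta(y,a)\big)\Big).$$

States are bisimilar when their distance is zero. We have $d_\theta\le H$, and by contraction the iterates $d^h_\theta=F_\theta^h(0)$ satisfy $0\le d_\theta-d_\theta^h\le H\gamma^h$. We often use that $W_d\le\operatorname{diam}(d)\cdot\mathrm{TV}$, and that $W_d\ge\eta\,\mathrm{TV}$ for laws on a set whose points are at pairwise distance at least $\eta$.

An **encoder** $\phi$ partitions $\mathcal X$ into cells. As in Zhang et al. (2021), its errors are
$$\epsilon_R=\max_{a,\ \phi(x)=\phi(y)}|R(x,a)-R(y,a)|,\qquad \epsilon_T(\theta)=\max_{a,\ \phi(x)=\phi(y)}\|\Phi T_\theta(x,a)-\Phi T_\theta(y,a)\|_1,$$
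where $\Phi T_\theta(x,a)$ is the law of the next cell.

Let $\operatorname{tow}(0)=1$, $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$ and $\log^*t=\min\{h\ge0:\operatorname{tow}(h)\ge t\}$. Other logarithms are natural unless a base is shown.

## 3 The Extrapolation Setting

We define the worst-case errors in Section 3.1, introduce the tool behind our upper bounds in Section 3.2, and state the results in Section 3.3.

### 3.1 The Model

The task space is $\Theta=[0,1]^k$ with the maximum norm.

**Assumption 1 (Polynomial dynamics).** Each $T_\theta(x'|x,a)$ is a polynomial in $\theta$ of degree at most $p$, where $p\ge1$.

All our lower bounds use affine families. Constants $c,C>0$, including those implicit in $\asymp$, $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\gamma,A,k,p$. They never depend on the number of states.

The training tasks form the grid
$$G_n=\{0,\tfrac1{2n},\tfrac2{2n},\dots,\tfrac12\}^k,\qquad N=(n+1)^k.$$
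Test tasks inside $[0,1/2]^k$ require interpolation, and the others require extrapolation. Fix $n\ge1$ and $0\le\epsilon\le1/e$. Call a pair of states *$\epsilon$-close in training* if $d_\theta(x,y)\le\epsilon$ for all $\theta\in G_n$. Taking suprema over all families satisfying Assumption 1 and all such pairs, define
$$\omega(\theta^*)=\sup\ d_{\theta^*}(x,y),\qquad \omega_Q=\sup\ \max_{\theta^*\in\Theta,\ a}\big|Q^*_{\theta^*}(x,a)-Q^*_{\theta^*}(y,a)\big|.$$
The rates are governed by
$$\bar n=\min\{n,\log(1/\epsilon)\},$$
with $\bar n=n$ when $\epsilon=0$.

### 3.2 Testing HiP-BMDPs

The function $\theta\mapsto d_\theta(x,y)$ involves nested maxima and transport problems, so it cannot be extrapolated directly. We work instead with tests, in the spirit of Larsen & Skou (1991).

A *test of size $t$* is a rooted tree with $t$ edges, each labelled by an action. To run it from $x$, place $x$ at the root. An edge labelled $a$ that leaves a vertex holding $z$ draws a state from $T_\theta(z,a)$ for its child and emits a Bernoulli bit of mean $R(z,a)$. All draws are conditionally independent. The *transcript* is the vector of $t$ bits. It does not include the states.

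**Lemma 1 (Small tests extrapolate).** *There is a constant $c_0>0$ with the following property. If $x,y$ are $\epsilon$-close in training, then in every task $\theta^*\in\Theta$, the transcripts from $x$ and $y$ of any test of size at most $c_0\bar n$ are within $e^{-\bar n/2}$ in total variation.*

The proof is in Appendix A. By the lemma, a quantity extrapolates whenever a small test can estimate it.

### 3.3 Theoretical Analysis

**Transfer Bounds.** Our main result determines the worst case at every test task.

**Theorem 1 (Transfer of the metric).** *If $\theta^*\in\Theta$ is at distance $\delta$ from $G_n$, then*
$$\omega(\theta^*)\ \asymp\ \epsilon+\min\big\{\delta,\ \gamma^{\log^*\bar n}\big\}.$$
*The lower bound holds already for affine families in which actions have no effect.*

The upper bound is proved in Appendix B and the lower bound in Appendix C. The estimate $\epsilon+C\delta$ is the familiar Lipschitz bound. The theorem improves on it, since $\omega(\theta^*)\to0$ uniformly over $\Theta$ as $\bar n\to\infty$. It also shows that no faster improvement is possible.

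Take $\epsilon=0$. At the centre of a grid cell, $\omega\asymp1/n$, so affine families interpolate no better than general Lipschitz ones. At the corner $(1,\dots,1)$, the least $N$ that guarantees $\omega\le\eta$ satisfies, as $\eta\to0$,
$$\log^*N=\log_{1/\gamma}(1/\eta)\pm O(1).$$
Thus each further factor of $\gamma$ in accuracy costs one more exponentiation of the number of tasks.

**Value Bounds.** Within a task, value differences are usually bounded through the metric. Across tasks, that route loses almost everything.

**Theorem 2 ($Q$ error).** *For $A\ge2$,*
$$c\,\bar n^{-b_2}\le\omega_Q\le C\,\bar n^{-b_1},\qquad b_1=\frac1{4H\log(30AH)},\quad b_2=\frac{4(k+1)\log(1/\gamma)}{\log A}.$$

The proof is in Appendices B and C. For fixed $k$ and $\gamma\ge1/2$, the two exponents agree up to a factor of order $1+\log H/\log A$.

**Corollary 1.** *If an encoder merges only pairs that are $\epsilon$-close in training, then every task in $\Theta$ has a policy that depends only on the encoded state and is $C\bar n^{-b_1}$-optimal from every state.*

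Indeed, act greedily for one representative of each cell. The chosen action is within $2\omega_Q$ of optimal throughout the cell, so the total loss is at most $2H\omega_Q$. The policy may depend on the task, while the encoder stays fixed.

It would not suffice to assume that values agree in training. Let $k=1$, and let $\top,\bot$ be absorbing, with reward $1$ at $\top$ and $0$ everywhere else. Let $x$ move to a state offering two lotteries between $\top$ and $\bot$, which reach $\top$ with probabilities $\theta$ and $1/2$. Let $y$ move to a state offering only the second. Their $Q^*$ values agree on all of $[0,1/2]$ and differ by $\gamma^2H/2$ at $\theta=1$.

**Shared Encoders.** For a fixed encoder in an affine family, $\Phi T_\theta$ is affine in $\theta$. If $\theta^*=\sum_j\lambda_j\theta_j$ with $\sum_j\lambda_j=1$, the triangle inequality gives
$$\epsilon_T(\theta^*)\le\|\lambda\|_1\max_j\epsilon_T(\theta_j).\tag{1}$$
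So $k+1$ affinely independent tasks certify an encoder. One might hope to reduce the general case to (1), by extending a pair that is close in every task to a good shared encoder. This is impossible.

**Theorem 3 (No shared encoder).** *For each integer $J\ge1$ there is an affine family with $k=A=1$, at most $3J+4$ states, and a pair $x,y$ such that:*

1. *$d_\theta(x,y)\le H/J$ for all $\theta\in[0,1]$;*
2. *each task $\theta$ has an encoder merging $x,y$ with $\epsilon_R=0$ and $\epsilon_T(\theta)\le4/\sqrt J$;*
3. *every encoder merging $x,y$ has $\epsilon_R=1$ or $\max\{\epsilon_T(0),\epsilon_T(1)\}\ge1/2$.*

The proof is in Appendix D.

## 4 Constructions & Results

**Environments.** Our lower bounds treat the training tasks as eavesdroppers and the test task as the intended receiver of a message. The states $x$ and $y$ draw bit strings from two different distributions. The bits are stored in transition probabilities of the form
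$$\tfrac12+\alpha\cdot\text{bit}+\langle\text{noise},\theta-\theta^*\rangle.$$
The noise vanishes at $\theta^*$ and erases most bits in each training task. We choose the two distributions so that a few surviving bits reveal nothing. A small correction then makes the training views exactly equal.

**Reading the Message.** In the test task, the metric must tell the positions of the string apart. We attach a label state to each position. Depth $h$ provides $\operatorname{tow}(h)$ labels at mutual distance of order $\gamma^h$, which is the source of $\log^*$. For the value bound, the agent instead selects a position by its actions. Depth $h$ then provides only $A^h$ positions, and the rate is polynomial.

**Other Training Sets.** The construction does not use the grid. Fix $\theta^*\in\Theta$ and $0<\delta\le1$, and let $\Theta_\delta$ be the set of tasks at distance at least $\delta$ from $\theta^*$.

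**Theorem 4.** *Each of the following is achieved by some affine family with one action and some pair $x,y$.*

1. *Given $0<\epsilon\le1/e$: $d_\theta(x,y)\le\epsilon$ on all of $\Theta_\delta$, and $d_{\theta^*}(x,y)\ge c\min\{\delta,\gamma^{\log^*(1/\epsilon)}\}$.*
2. *Given $E\subset\Theta_\delta$ with pairwise distances at least $\Delta\in(0,1]$: $d_\theta(x,y)=0$ on $E$, and $d_{\theta^*}(x,y)\ge c\min\{\delta,\gamma^{\log^*(1/\Delta)}\}$.*

The proof is in Appendix C. In particular, a gap of fixed width is as hard to cross when training tasks surround it as when they all lie on one side.

## 5 Related Work

Guarantees for **transfer across parameterized tasks** are typically local. Modi et al. (2018), Zhang et al. (2021) and Sodhani et al. (2021) pay in proportion to the distance between tasks. Chapman et al. (2025) generalize locally from few contexts, and Cho et al. (2026) count the source tasks needed to cover a task space. These works mainly transfer policies or models, under regularity assumptions weaker than ours. We transfer the relation between states. Assumption 1 lets us remove the distance term, and Theorem 1 gives the exact price of doing so for the metric.

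Within the theory of **bisimulation**, Hahn et al. (2011) minimize parametric Markov models symbolically, which corresponds to an exact shared encoder. Fatmi et al. (2026) characterize when the undiscounted bisimilarity distance is continuous in the transition probabilities. We know of no earlier rate for extrapolating bisimulation distances in a parameter. Our upper bounds combine polynomial interpolation with existing ideas: tests that copy states (Larsen & Skou, 1991), nested spaces of behaviours (van Breugel & Worrell, 2005), and sampling trees (Kearns et al., 2002). The value estimator in Appendix B.2 is that of Beck et al. (2023), adapted to Bernoulli rewards.

The closest mathematical result concerns **limited-angle tomography**. Evaluating a random affine function at $\theta$ projects the law of its coefficients. Cholaquidis (2026) shows that, in fixed dimension, projections from a restricted range of directions determine a law at the sharp rate $1/\log(1/\epsilon)$. That proof also extrapolates polynomials, and its lower bound also uses noise that is invisible in the missing direction. In our setting the dimension available grows with depth, and the rate changes accordingly. To keep a constant fraction of the signal in high dimension, we use **wiretap coding** (Ozarow & Wyner, 1984) and bounded indistinguishability (Bogdanov et al., 2016) in place of parity. The example in Theorem 3 was suggested by the fact that gradient fields are invisible in vector tomography (Sharafutdinov, 1994).

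## 6 Discussion

Checking bisimilarity task by task is much weaker than checking that one encoder supports a latent model of each task. The first check controls values at a polynomial rate and the metric at an iterated-logarithmic rate. The second extrapolates linearly by (1). This gives a theoretical reason to train a single latent dynamics model across tasks, as Zhang et al. (2021) do.

Our results are worst-case statements over state spaces of unbounded size, and the constants are not optimized. We take training distances as given and do not count the samples needed to estimate them. The upper bounds rely on Assumption 1, which covers mixtures of base dynamics but need not hold for a physical parameter in a simulator. The exact exponent in Theorem 2 remains open.

## A Bisimulation Bounds

We first record the Lipschitz bound
$$\|d_\theta-d_{\theta'}\|_\infty\le2H^2kp^2\,\|\theta-\theta'\|.\tag{2}$$
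By Markov's inequality for polynomials, a polynomial of degree $p$ from $[0,1]$ to $[0,1]$ has derivative at most $p^2$ in absolute value. Applying this to the probability of any set of next states gives $\mathrm{TV}(T_\theta(x,a),T_{\theta'}(x,a))\le kp^2\|\theta-\theta'\|$. The fixed-point equations then give
$$\|d_\theta-d_{\theta'}\|_\infty\le\gamma\|d_\theta-d_{\theta'}\|_\infty+2Hkp^2\|\theta-\theta'\|,$$
which proves (2).

**Proof of Lemma 1.** Fix a test of size $t\ge1$ and a set of transcripts. Let $P(\theta)$ be the probability of this set from $x$ minus its probability from $y$. Each run uses $t$ transitions, so $P$ is a polynomial of degree at most $D=pt$.

In a training task, couple the two runs edge by edge. Use an optimal $W_{d_\theta}$ coupling for the child states and a maximal coupling for the bits. By Definition 1, the expected distance between the paired states at depth $j$ is at most $\gamma^{-j}\epsilon$. The bits on an edge disagree with probability at most the expected distance at its parent. Hence $|P|\le t\gamma^{-t}\epsilon$ on $G_n$.

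Suppose $D\le n$. Each axis of $G_n$ contains $D+1$ equally spaced points with spacing $\lfloor n/D\rfloor/(2n)\ge1/(4D)$. On $[0,1]$, the absolute values of their Lagrange basis polynomials sum to at most
$$(4D)^D\sum_{i=0}^D\frac1{i!\,(D-i)!}=\frac{(8D)^D}{D!}\le(8e)^D.$$
Interpolating in each coordinate, and using $t\le2^t$ and $\epsilon\le e^{-\bar n}$, we get
$$|P(\theta^*)|\le\big(2(8e)^{kp}/\gamma\big)^t\,e^{-\bar n}.$$
For a sufficiently small $c_0\le1/p$, the condition $t\le c_0\bar n$ implies both $D\le n$ and $|P(\theta^*)|\le e^{-\bar n/2}$. ∎

We use the lemma as follows. Let $f$ map transcripts of a test of size at most $c_0\bar n$ into a metric space $(U,\rho)$ of diameter at most $H$. Suppose that in task $\theta^*$, from every state $z$, it estimates a point $\Psi(z)\in U$ with expected error at most $\eta$. Maximally coupling the two transcripts gives, for $x,y$ that are $\epsilon$-close in training,
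$$\rho(\Psi(x),\Psi(y))\le2\eta+He^{-\bar n/2}.\tag{3}$$

## B Proofs of the Upper Bounds

Fix the test task $\theta^*$, and write $T=T_{\theta^*}$.

### B.1 Transfer Bound

Let $U_0$ be a single point. Let $U_{j+1}$ consist of tuples $(r_a,\nu_a)_{a\in\mathcal A}$, where $r_a\in[0,1]$ and $\nu_a$ is a finitely supported law on $U_j$. Give it the metric
$$\rho_{j+1}\big((r_a,\nu_a)_a,(r'_a,\nu'_a)_a\big)=\max_a\big(|r_a-r'_a|+\gamma W_{\rho_j}(\nu_a,\nu'_a)\big).$$
Each $U_j$ has diameter at most $H$. Let $\Psi_0$ be constant, and set
$$\Psi_{j+1}(z)=\big(R(z,a),(\Psi_j)_\#T(z,a)\big)_a.$$
Couplings of pushforward laws lift to couplings of the original laws. By induction, $\rho_j(\Psi_j(x),\Psi_j(y))=d^j_{\theta^*}(x,y)$.

We build a test of size $t_j$ and an estimator $f_j$ of $\Psi_j$, whose worst expected error we call $e_j$. Start with the empty test, so $t_0=e_0=0$. Test $j+1$ has
$$m_j=\big\lceil A^2H^2\,2^{t_j}(2/\gamma)^{2j+2}\big\rceil$$
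root edges for each action, each followed by a copy of test $j$. For each action, $f_{j+1}$ returns the mean of the $m_j$ root bits and the empirical law of the $m_j$ outputs of $f_j$.

For a fixed action $a$, these outputs are i.i.d. Their common law has at most $2^{t_j}$ atoms and is within $e_j$ of $(\Psi_j)_\#T(z,a)$ in $W_{\rho_j}$. By Cauchy–Schwarz, their empirical law has expected total variation error at most $\frac12\sqrt{2^{t_j}/m_j}$. The mean of the bits has expected error at most $1/(2\sqrt{m_j})$. Summing these sampling errors over actions gives
$$e_{j+1}\le\gamma e_j+AH\sqrt{2^{t_j}/m_j}\le\gamma e_j+(\gamma/2)^{j+1}.$$
Therefore $e_h\le\gamma^h$.

The sizes satisfy $t_{j+1}=Am_j(t_j+1)$ and $t_j\ge j$. Thus $t_{j+1}\le2^{C_1(t_j+1)}$ for a constant $C_1\ge4$. The numbers $v_j=2C_1(t_j+1)$ obey $v_{j+1}\le4C_12^{v_j/2}\le2^{v_j}$, so $t_h\le\operatorname{tow}(h+C_2)$ for a constant integer $C_2$.

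Take the largest $h$ with $t_h\le c_0\bar n$. Then $h\ge\log^*\bar n-C$, and (3) yields
$$d_{\theta^*}(x,y)\le H\gamma^h+2\gamma^h+He^{-\bar n/2}\le C\gamma^{\log^*\bar n}.$$
Also $d_{\theta^*}(x,y)\le\epsilon+C\delta$ by (2). This proves the upper bound in Theorem 1. ∎

### B.2 Value Bound

We use the multilevel scheme of Beck et al. (2023), and include its analysis to obtain the exponent. Let $Z=\lceil144AH^2\rceil$ and $\beta=(1+\gamma)/2$. Set $\hat Q_0=0$ and $\hat V_l=\max_a\hat Q_l(\cdot,a)$. For $L\ge1$, let $\hat Q_L(z,a)$ be the following quantity, clipped to $[0,H]$:
$$\frac1{Z^L}\sum_{i=1}^{Z^L}Y_i+\gamma\sum_{l=1}^{L-1}\frac1{Z^{L-l}}\sum_{i=1}^{Z^{L-l}}\big(\hat V_l(z_{l,i})-\hat V_{l-1}(z_{l,i})\big).$$
Here the $Y_i$ are Bernoulli with mean $R(z,a)$, the $z_{l,i}$ are drawn from $T(z,a)$, and all draws and recursive calls use fresh randomness. The result is a function of the transcript of a test. Its size satisfies $t_0=0$ and, by induction,
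$$t_L=A\Big(Z^L+\sum_{l=1}^{L-1}Z^{L-l}(1+t_l+t_{l-1})\Big)\le3A\sum_{l=0}^{L-1}Z^{L-l}(6AZ)^l\le(6AZ)^L.$$

Let $e_L=\max_z\big(\mathbb E\max_a|\hat Q_L(z,a)-Q^*_{\theta^*}(z,a)|^2\big)^{1/2}$. We show by induction that $e_L\le H\beta^L$, which is clear for $L=0$. Before clipping, the expectations telescope, so the bias is at most $\gamma e_{L-1}$. Each difference at level $l$ has standard deviation at most $e_l+e_{l-1}\le3H\beta^l$. Clipping cannot increase the error. Hence
$$e_L\le\gamma H\beta^{L-1}+3H\sqrt A\sum_{l=0}^{L-1}Z^{-(L-l)/2}\beta^l\le H\beta^{L-1}\big(\gamma+6\sqrt{A/Z}\big)\le H\beta^L.$$

Take the largest $L$ with $t_L\le c_0\bar n$, so that $(6AZ)^{L+1}>c_0\bar n$. Since $\log(1/\beta)\ge1/(2H)$ and $6AZ\le(30AH)^2$, we have $\beta^L\le C\bar n^{-b_1}$. Applying (3) in $[0,H]^{\mathcal A}$ with the maximum norm proves the upper bound in Theorem 2. ∎

## C Proofs of the Lower Bounds

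### C.1 Hiding a String from the Training Tasks

Fix $\theta^*$ and a nonempty finite set $E=\{\theta_1,\dots,\theta_N\}\subset\Theta_\delta$. Put $\alpha=\delta/(16k)$.

A *word* $w$ is an array of affine functions $\Theta\to[0,1]$, and $w(\theta)$ is its entrywise evaluation. For a signed measure $\mu$ on words, $\pi_\theta\mu$ is its image under $w\mapsto w(\theta)$. All measures below are finitely supported.

An *encoding* of $u\in\{0,1\}^m$ is an $m\times B$ array of numbers equal to $1/2$, except that each row $i$ with $u_i=1$ has exactly one entry equal to $1/2+\alpha$. Two laws are *$r$-wise indistinguishable* if their marginals agree on every set of at most $r$ coordinates.

**Lemma 2 (Hiding).** *Let $\nu_0,\nu_1$ be $r$-wise indistinguishable laws on $\{0,1\}^m$, with $1\le r\le m$. Let $B=\lceil3^ke^4m^2/r^2\rceil$. There are $r$-wise indistinguishable laws $\mu_0,\mu_1$ on $m\times B$ words, whose entries take values in $[1/4,3/4]$, such that:*

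1. *for $w\sim\mu_b$, the array $w(\theta^*)$ is an encoding of a string with law $\nu_b$;*
2. *$\mathrm{TV}(\pi_\theta\mu_0,\pi_\theta\mu_1)\le e^{-r}$ for every $\theta\in E$.*

*Proof.* For each $j$, choose a multiple $s_j$ of a coordinate vector with $\|s_j\|\le1$ and $\langle s_j,\theta_j-\theta^*\rangle=\delta$. Let $n_1,\dots,n_N$ be independent and uniform on $\{1,\dots,J\}$, with $J$ large. Let $\xi\in[0,1)^k$ be the coordinatewise fractional part of $\sum_jn_js_j$. Let $\zeta$ be independent and uniform on $\{-1,0,1\}^k$. Define the random affine functions
$$g^0(\theta)=\frac12+\frac{\langle\xi+\zeta,\theta-\theta^*\rangle}{16k},\qquad g^1(\theta)=\frac12+\alpha+\frac{\langle\xi,\theta-\theta^*\rangle}{16k}.$$
Both stay within $1/8$ of $1/2$.

To sample $\mu_b$, draw $u\sim\nu_b$ and fill the array with independent copies of $g^0$. In each row with $u_i=1$, replace one uniformly chosen entry by an independent copy of $g^1$. Property 1 is immediate. Any $r$ entries involve at most $r$ rows, so $\mu_0,\mu_1$ are $r$-wise indistinguishable.

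Fix $j$, and let $\lambda_b$ be the law of $g^b(\theta_j)$. Note that
$$g^1(\theta_j)=\frac12+\frac{\langle\xi+s_j,\theta_j-\theta^*\rangle}{16k}.$$
Let $\xi'$ be the fractional part of $\xi+s_j$. It arises by replacing $n_j$ with $n_j+1$, so its law is within $1/J$ of that of $\xi$ in total variation. Since $\xi+s_j-\xi'\in\{-1,0,1\}^k$, the law of $\xi+s_j$ is at most $3^k$ times the law of $\xi'+\zeta$. Thus $\lambda_1\le3^k\lambda'$ for a law $\lambda'$ with $\mathrm{TV}(\lambda',\lambda_0)\le1/J$.

Let $P_b$ be the law of one row evaluated at $\theta_j$, given that its bit is $b$. Replacing $\lambda_0$ by $\lambda'$ changes each $P_b$ by at most $B/J$. After this replacement, the likelihood ratio of $P_1$ to $P_0$ is an average of $B$ i.i.d. variables with mean $1$ and variance at most $3^k$. Therefore, for $J$ large enough,
$$\mathrm{TV}(P_0,P_1)\le\frac12\sqrt{3^k/B}+\frac{2B}J\le\kappa,\qquad\text{where }\kappa=\frac r{e^2m}.$$

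We may then write $P_b=(1-\kappa)P+\kappa P_b'$ for probability laws $P,P'_0,P'_1$. Call a row *revealed* when it is drawn from the second component. Rows are revealed independently of each other and of $u$. Given any set of at most $r$ revealed rows, the evaluated word has the same law under $\mu_0$ and $\mu_1$. More than $r$ rows are revealed with probability at most $\binom mr\kappa^r\le(em\kappa/r)^r=e^{-r}$. ∎

**Lemma 3 (Exact hiding).** *In Lemma 2, suppose also that $r\ge N$ and that the points of $E$ have pairwise distances at least $\Delta\in(0,1]$. Put $M=mB$. There are laws $\mu'_0,\mu'_1$ on words with $\pi_\theta\mu'_0=\pi_\theta\mu'_1$ for all $\theta\in E$ and*
$$\mathrm{TV}(\mu'_b,\mu_b)\le N(4M/\Delta)^Ne^{-r}.$$

*Proof.* Number the entries $1,\dots,M$, write $[v]$ for a point mass, and let $o=1/2$. The signed measure $\sigma_j=\pi_{\theta_j}(\mu_0-\mu_1)$ is supported in $[1/4,3/4]^M$ and has $\|\sigma_j\|_1\le2e^{-r}$. Its marginals on at most $r$ coordinates vanish. We lift it to a signed measure $\tau_j$ on words satisfying
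$$\pi_{\theta_j}\tau_j=\sigma_j,\qquad \pi_{\theta_l}\tau_j=0\quad(l\ne j).\tag{4}$$

For a point $z$, put $D_i=[z_i]-[o]$. Expand $[z]=\bigotimes_i([o]+D_i)$ as a sum over subsets of coordinates. A term with fewer than $N-1$ difference factors depends on at most $r$ coordinates of $z$, so it integrates to zero against $\sigma_j$. Group the remaining terms by the set $S$ of their first $N-1$ difference factors. With $\max\emptyset=0$, and factors placed in their own coordinates, this gives
$$\sigma_j=\sum_z\sigma_j(z)\sum_{|S|=N-1}\ \bigotimes_{i\in S}D_i\ \otimes\bigotimes_{i\notin S,\ i<\max S}[o]\ \otimes\bigotimes_{i>\max S}[z_i].$$

We lift each product factor by factor. A point mass becomes the point mass at the corresponding constant function. Assign the $N-1$ difference factors bijectively to the indices $l\ne j$.

Let $K=\lceil1/\Delta\rceil$. Using a coordinate in which $\theta_j$ and $\theta_l$ differ by at least $\Delta$, choose an affine $\ell$ with $\ell(\theta_j)=1$, $\ell(\theta_l)=0$ and $|\ell|\le K$ on $\Theta$. Lift the factor $[v]-[o]$ assigned to $l$ to
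$$\sum_{q=0}^{K-1}\Big(\Big[v_q+\frac{v-o}K\,\ell\Big]-[v_q]\Big),\qquad v_q=o+\frac{q(v-o)}K.$$
All these functions take values in $[0,1]$, because $v_q\in[1/4,3/4]$ and $|v-o|\le1/4$. At $\theta_j$ the sum telescopes to $[v]-[o]$. At $\theta_l$ it vanishes, and so does the whole product. Its norm is at most $2K\le4/\Delta$. This proves (4), with
$$\|\tau_j\|_1\le(4M/\Delta)^{N-1}\cdot2e^{-r}.$$

The measure $\tau=\sum_j\tau_j$ has total mass zero. Its positive and negative parts $\tau^\pm$ thus have a common mass $s\le N(4M/\Delta)^Ne^{-r}$. Set
$$\mu'_0=\frac{\mu_0+\tau^-}{1+s},\qquad\mu'_1=\frac{\mu_1+\tau^+}{1+s}.$$
Their images agree on $E$ by (4), and $\mathrm{TV}(\mu'_b,\mu_b)\le s$. ∎

**Choice of $r$.** Both applications below have $M\le Cr^4$. We use one of two choices.

- **(I)** Given $\epsilon>0$, take $r=\lceil\log(H/\epsilon)\rceil$ and $\mu'_b=\mu_b$. The two images in each task of $E$ are within $\epsilon/H$ in total variation.
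- **(II)** Given separation $\Delta$, take $r=\lceil C_3\Delta^{-k-1}\rceil$ and apply Lemma 3. The two images in each task of $E$ are equal.

In case (II), $N\le(2/\Delta)^k$. Hence $\log\big(N(4M/\Delta)^N\big)\le C\Delta^{-k-1}\log C_3$, with $C$ independent of $C_3\ge2$. A large enough constant $C_3$ therefore ensures $r\ge N$ and
$$\mathrm{TV}(\mu'_b,\mu_b)\le\frac1{200k}.\tag{5}$$
In case (I), (5) is trivial.

In both applications, each word in the supports is a state, and $x,y$ have reward $0$ and next-state laws $\mu'_0,\mu'_1$. Words with equal evaluations at $\theta$ will be bisimilar in task $\theta$. Consequently,
$$d_\theta(x,y)\le H\cdot\mathrm{TV}(\pi_\theta\mu'_0,\pi_\theta\mu'_1),\tag{6}$$
which on $E$ is at most $\epsilon$ in case (I) and zero in case (II).

### C.2 Transfer Bound

**Lemma 4 (Labels).** *For each $h\ge1$, there is a finite MDP with one action that contains at least $\operatorname{tow}(h)$ states of reward $0$ at pairwise bisimulation distance at least $\gamma^h/510$.*

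*Proof.* We iterate the polynomial design of Nisan & Wigderson (1994). Let $s_0=4$ and $s_{j+1}=s_j^{s_j/2}$. These are powers of two, and $s_{j+1}\ge2^{s_j}$. Level $0$ consists of $s_0^4=256$ absorbing states with rewards $0,1/255,\dots,1$.

Identify the $s_j^4$ states of level $j$ with $\mathbb F^2$, where $\mathbb F$ is the field of size $s_j^2$. For each polynomial over $\mathbb F$ of degree less than $s_j$, create a state of reward $0$ that moves to a uniform point of its graph. This gives $s_j^{2s_j}=s_{j+1}^4$ states at level $j+1$.

Two graphs share fewer than $s_j$ of their $s_j^2$ points. The minimum distance at level $j+1$ is therefore at least $\gamma(1-1/s_j)$ times that at level $j$. The claim follows from $\prod_j(1-1/s_j)\ge1/2$. ∎

**Lemma 5 (Code).** *For $m=10r$, there are $r$-wise indistinguishable laws on $\{0,1\}^m$ whose supports are at Hamming distance greater than $r$.*

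*Proof.* The entropy bound gives $V=\sum_{i\le r}\binom mi\le2^{0.47m}$. A greedy packing gives a code with minimum distance greater than $r$ and at least $2^m/V>V$ codewords. Some nonzero real function on the code is therefore orthogonal to all $V$ multilinear monomials of degree at most $r$. Its positive and negative parts have equal mass, and normalizing them gives the two laws. ∎

**Proof of Theorem 4.** The claims are trivial if the training set is empty. Otherwise, apply Appendix C.1 to a finite $E\subset\Theta_\delta$ and the laws of Lemma 5. Here $B=\lceil100\cdot3^ke^4\rceil$ is a constant, and $M=10rB$.

Let $h=\log^*M$ and $\eta=\gamma^h/510$. Take $M$ labels from Lemma 4, with dynamics independent of $\theta$. Add absorbing states $\top$ and $\diamond$ with rewards $1$ and $1/2$. Together with the labels, they are at pairwise distance at least $\eta$. Add the following states of reward $0$, as needed by the words in the supports of $\mu'_0,\mu'_1$.

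- For a position $i$ and an affine function $g$, the state $z_{i,g}$ moves to label $i$, to $\top$, and to $\diamond$ with probabilities $1/2$, $g(\theta)/2$ and $(1-g(\theta))/2$.
- A word $w$ moves to $z_{i,w_i}$ for a uniform position $i$.

This family is finite and affine. Words with equal evaluations at $\theta$ are bisimilar in that task, so (6) holds.

If $i\ne i'$, the next-state laws of $z_{i,g}$ and $z_{i',g'}$ differ by at least $1/2$ in total variation, so these states are at distance at least $\gamma\eta/2$. If $i=i'$, comparing expected next rewards shows that their distance is at least $\gamma|g(\theta)-g'(\theta)|/4$. Wherever a coupling sends the mass at $z_{i,w_i}$, one of these bounds applies. Thus
$$d_\theta(w,w')\ge\frac{\gamma^2}{4M}\sum_{i=1}^M\min\{\eta,\ |w_i(\theta)-w'_i(\theta)|\}.$$

For $w\in\operatorname{supp}\mu_0$ and $w'\in\operatorname{supp}\mu_1$, the arrays $w(\theta^*)$ and $w'(\theta^*)$ differ by $\alpha$ in at least $r$ entries. By (5), every coupling of $\mu'_0,\mu'_1$ puts mass at least $1/2$ on such pairs. Hence
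$$d_{\theta^*}(x,y)\ge\frac{\gamma^3}{80B}\min\{\eta,\alpha\}\ge c\min\{\delta,\gamma^{\log^*r}\}.$$

Choice (II) has $\log^*r\le\log^*(1/\Delta)+C$, which proves part 2. For part 1, let $E\subset\Theta_\delta$ be a finite $\epsilon/(4H^2k)$-net of $\Theta_\delta$, and use choice (I) with tolerance $\epsilon/2$. Then $\log^*r\le\log^*(1/\epsilon)+C$, and (2) with $p=1$ gives $d_\theta(x,y)\le\epsilon$ on all of $\Theta_\delta$. ∎

**Proof of the lower bound in Theorem 1.** Two absorbing states whose rewards differ by $\epsilon/H$ show that $\omega(\theta^*)\ge\epsilon$. This settles the case $\delta=0$. If $\delta>0$, apply part 2 of Theorem 4 with $E=G_n$ and $\Delta=1/(2n)$, and also part 1 when $\epsilon>0$. Since
$$\min\{\log^*(2n),\log^*(1/\epsilon)\}\le\log^*\bar n+2,$$
we obtain $\omega(\theta^*)\ge c\min\{\delta,\gamma^{\log^*\bar n}\}$. Averaging the two lower bounds gives the claim. Duplicating the single action covers every $A$. ∎

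### C.3 Value Bound

Nisan & Szegedy (1994) proved that a real polynomial within $1/3$ of $\mathrm{OR}$ on all of $\{0,1\}^m$ has degree at least $\sqrt{m/6}$. Take $m=7r^2$. By linear programming duality, some function $\psi$ with $\|\psi\|_1=1$ is orthogonal to all polynomials of degree at most $r$ and has $\langle\psi,\mathrm{OR}\rangle>1/3$. As in Bogdanov et al. (2016), the laws $\nu_1=2\psi^+$ and $\nu_0=2\psi^-$ are $r$-wise indistinguishable, and their means of $\mathrm{OR}$ differ by at least $2/3$.

Apply Appendix C.1 with $E=G_n$, $\theta^*=(1,\dots,1)$ and $\delta=1/2$. Then $\alpha=1/(32k)$, $B\le Cr^2$ and $M\le Cr^4$. Use choice (I) if $\log(1/\epsilon)\le n$, and choice (II) otherwise. In either case $r\le C\bar n^{k+1}$.

Let $h=\lceil\log_AM\rceil$. Each word $w$ is the root of a deterministic tree of depth $h$, in which actions select children. Assign positions to the leaves by a fixed surjection. Under every action, a leaf with position $i$ moves to $\top$ with probability $w_i(\theta)$ and otherwise to $\bot$. These two states are absorbing. The reward is $1$ at $\top$ and $0$ elsewhere.

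Words with equal evaluations are bisimilar, so $x,y$ are $\epsilon$-close in training by (6). Moreover,
$$V^*_\theta(w)=\gamma^{h+1}H\max_iw_i(\theta).$$
The largest entry of an encoding of $u$ is $1/2+\alpha\,\mathrm{OR}(u)$. Using (5),
$$|Q^*_{\theta^*}(x,a)-Q^*_{\theta^*}(y,a)|\ge\gamma^{h+2}H\Big(\frac{2\alpha}3-\frac1{100k}\Big)\ge\frac{\gamma^{h+2}H}{100k}.$$
Finally, $\gamma^h\ge\gamma M^{-\log(1/\gamma)/\log A}\ge c\,\bar n^{-b_2}$. This proves the lower bound in Theorem 2. ∎

## D Proof for Shared Encoders

**Proof of Theorem 3.** Let $\top,\bot$ be absorbing. The reward is $1$ at $\top$ and $0$ elsewhere. A state $z_{u,v}$ moves to $\top$ with *success probability* $(1-\theta)u+\theta v$, and otherwise to $\bot$. Let $U$ be uniform on $\{(i-\frac12)/J:1\le i\le J\}$. The state $x$ moves to $z_{0,U}$ with probability $\theta$ and to $z_{U,1}$ with probability $1-\theta$. The state $y$ moves to $z_{U,U}$.

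*Part 1.* Suppose first that $U$ were uniform on $[0,1]$. The success probability after $x$ would be uniform on $[0,\theta]$ with weight $\theta$, and uniform on $[\theta,1]$ with weight $1-\theta$. It would therefore be uniform on $[0,1]$, as it is after $y$. Discretizing $U$ moves each success probability by at most $1/(2J)$. The distance between two $z$-states is $\gamma H$ times the difference of their success probabilities. Hence $d_\theta(x,y)\le H/J$.

*Part 2.* Fix $\theta$ and use the cells $\{\top\}$, $\{\bot\}$ and $\{x,y\}$. Group the $z$-states by which of $\lceil\sqrt J\rceil$ equal intervals contains their success probability. Within such a group, the transition error is at most $2/\sqrt J$. From either $x$ or $y$, each interval receives mass within $1/J$ of its length. The error for this pair is thus at most $2\lceil\sqrt J\rceil/J\le4/\sqrt J$.

*Part 3.* Let $\phi$ merge $x,y$, with $\epsilon_R<1$ and $\epsilon_T(0),\epsilon_T(1)\le s$. Then $\top$ is alone in its cell. The function $f(z)=T_1(\top|z)$ therefore varies by at most $s/2$ on each cell. So it is within $s/4$ of a function $\bar f$ that is constant on cells and takes values in $[0,1]$.

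The means of $\bar f$ under $T_0(x)$ and $T_0(y)$ differ by at most $s/2$. The means of $f$ under the same laws are $1$ and $1/2$. Hence $1/2\le s/2+2\cdot s/4=s$. ∎
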